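# On an interval, nearly optimal metric-private mechanisms are nearly Laplace, and learn the prior slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under metric differential privacy on an interval, the Laplace mechanism minimises the expected loss of every Bayesian observer whose loss is monotone and Lipschitz [Fernandes et al., 1]. That leaves open whether another mechanism could be nearly as good for those observers, and much better for some other purpose.

We determine how much room there is. A mechanism within a factor $1+\eta$ of the Laplace for priors on the interval's two *end points* is within that factor for all priors and all non-negative losses. Moreover, each of the two mechanisms then simulates the other to total variation $\eta$. For fixed $\varepsilon$, an excess loss of $\delta$ for a *single* observer, with uniform prior and absolute error, forces $\eta=O(\delta^{2/3})$ on each fixed interior subinterval, and the exponent is sharp. With that excess loss, learning the distribution of the inputs to Kantorovich distance $\alpha$ takes $\Theta(\alpha^{-4}/(\alpha+\sqrt\delta))$ reports. We find the corresponding trade-off in every fixed dimension, for non-adaptive mechanisms judged by their worst-case expected error.

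The proofs use Blackwell's comparison of two-input channels, an exact formula for excess loss, Assouad's method, and a Laplace density whose peak is flattened to make room for one more bit.

## I. Introduction

### A. The existing optimality result, and its limits

Ghosh et al. [2] proved that the Geometric mechanism is universally optimal for counting queries. Fernandes, McIver and Morgan [1] proved the analogue for the Laplace mechanism on $[0,1]$, with privacy measured in the Euclidean metric. Their proof shows that on a grid of spacing $1/N$ the two mechanisms' expected losses differ by $O(1/N)$, for Lipschitz loss functions.

Both results concern an observer who knows the prior and wants to guess one input. In practice the prior must often be learnt from many people's obfuscated reports, and Laplace noise does that slowly: accuracy $\alpha$ in Kantorovich distance takes about $\alpha^{-5}$ reports [3]. One might hope to improve on [1] with a mechanism that is still optimal for each report, or almost so, and from which the prior can be learnt faster.

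We show that the optimal mechanism is unique up to post-processing in both directions, and we give the sharp quantitative form of that uniqueness. We then find, up to constants depending on $\varepsilon$, what each departure from optimality can buy. Along the way, the $O(1/N)$ estimate of [1] is replaced by the exact worst-case ratio $\cosh(\varepsilon/2N)$.

IN SUMMARY: for fixed $\varepsilon$, the best private mechanisms learn a prior on $[0,1]$ from about $\alpha^{-4}$ reports. **We show that every mechanism within $O(\alpha^2)$ of optimal, for even one standard observer, needs about $\alpha^{-5}$, and we determine the whole trade-off in between.**

## II. Privacy, regret and learning

### A. Mechanisms and their columns

A mechanism $K$ maps each input $x\in\mathcal X\subseteq\mathbb R^d$ to a probability measure $K(x)$ on a standard Borel space. It is $\varepsilon$-*DP* if $K(x)\le e^{\varepsilon|x-x'|}K(x')$ for all $x,x'$, where $|\cdot|$ is Euclidean. Following $K$ by a Markov kernel $R$ gives a *post-processing* $KR$, which is again $\varepsilon$-DP.

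Put $\mu=K(x_0)$ for some input $x_0$. The measures $K(x)$ have densities $p_y(x)$ with respect to $\mu$ such that each $\ln p_y$ is $\varepsilon$-Lipschitz. (Choose densities on a countable dense set of inputs, discard a null set of outputs, and extend by continuity.) We call $p_y$ the *column* of the output $y$. On a cube, almost everywhere,
$$|\nabla p_y|\le\varepsilon p_y,\qquad \int p_y(x)\,d\mu=1,\qquad \int\nabla p_y(x)\,d\mu=0 .$$

The Laplace mechanism $L$ adds noise of density $f_0(z)=C_0e^{-\varepsilon|z|}$. Its expected error is $d/\varepsilon$. The Geometric mechanism $G_N$ on $\mathcal U_N=\{0,\frac1N,\dots,1\}$ outputs $y\in\frac1N\mathbb Z$ with probability $\tanh(\varepsilon/2N)\,e^{-\varepsilon|x-y|}$. Truncating these to $[0,1]$, as in [1], merges only proportional columns and so changes no losses.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending on $\varepsilon$, on $d$, and on any observer and interval that have been fixed.

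### B. Observers; loss; regret

An *observer* has a prior $\pi$, which may have atoms, and a measurable loss function $\ell(w,x)\ge0$. Her loss $\mathsf{Loss}(K)$ is the infimum of her expected loss over all remappings of outputs to guesses $w$. Her *regret* is
$$\mathsf{Reg}(K)=\mathsf{Loss}(K)-\mathsf{Loss}(L).$$
For the observers covered by [1, Thm. 5], this is her excess over the best $\varepsilon$-DP mechanism. Our proofs do not rely on that theorem. We write $\mathit{len}(w,x)=|w-x|$, and $\mathit{len}^2$ for its square.

### C. Learning the prior

Each of $n$ people draws an input independently from an unknown distribution $P$ on a unit cube, and makes one report through an $\varepsilon$-DP mechanism. The prior is *learnt to accuracy $\alpha$* if some estimator $\hat P$ satisfies $\mathbb E\,\mathbb W(\hat P,P)\le\alpha$ for every such $P$. Here
$$\mathbb W(P,P')=\sup\Big\{\int f\,d(P-P'):f\text{ is 1-Lipschitz}\Big\}$$
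is the Kantorovich distance. The mechanisms are *adaptive* if each may depend on the earlier reports.

### D. Our results: stability, and its price

**Definition 1** (envelope; defect). Given $Q=[a,b]$ with $a<b$, the *envelope* of $K$ at $x\in Q$ is the minimum of two measures,
$$\bar K(x)=\min\big(e^{\varepsilon(x-a)}K(a),\ e^{\varepsilon(b-x)}K(b)\big).$$
Write $z_K(x)$ for its total mass. If $K$ is $\varepsilon$-DP on $Q$, then $K(x)\le\bar K(x)$, so the *defect* $D(x)=z_K(x)-1$ is non-negative. Put $\eta_Q(K)=\max_QD$.

**Theorem 2 (the end points decide).** Let $K$ be $\varepsilon$-DP on $Q=[a,b]$, and let $\eta=\eta_Q(K)$. There are kernels $R,R'$ such that, for all $x\in Q$,
$$K(x)R\le(1+\eta)L(x),\qquad \|L(x)R'-K(x)\|_{TV}\le\eta .$$
Hence $\mathsf{Loss}(K)\le(1+\eta)\mathsf{Loss}(L)$ for every observer with prior on $Q$. Equality holds for $\mathit{len}$ and some prior with support $\{a,b\}$.

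The same argument sharpens [1, Thms. 13–14].

**Theorem 3 (Laplace against Geometric).** Every observer with prior on $\mathcal U_N$ has
$$\mathsf{Loss}(L)\le\cosh(\varepsilon/2N)\,\mathsf{Loss}(G_N),$$
and the factor is attained. For losses that are $\kappa$-Lipschitz in $x$, the largest additive gap is $\asymp\kappa/N^2$.

**Definition 4** (regular observer). An observer on $[0,1]$ is *regular for* $Q=[a,b]\subseteq[0,1]$ if $\pi[0,a]>0$ and $\pi[b,1]>0$, and either $\ell=\mathit{len}^2$, or $\ell=\mathit{len}$ and $\pi$ has a bounded density.

The uniform prior, with either loss, is regular for every $Q\subset(0,1)$. A fair coin on $\{0,1\}$, with $\mathit{len}^2$, is regular for $[0,1]$ itself.

**Theorem 5 (one observer certifies all).** Fix $Q\subseteq[0,1]$.

(a) If an observer is regular for $Q$, then every $\varepsilon$-DP mechanism $K$ on $[0,1]$ satisfies $\eta_Q(K)\lesssim\mathsf{Reg}(K)^{2/3}$.

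(b) No observer with $\mathsf{Loss}(L)<\infty$ gives a better exponent: for each integer $T\ge1$, some $\varepsilon$-DP mechanism has $\eta_Q\asymp T^{-2}$ and $0\le\mathsf{Reg}\lesssim T^{-3}$.

For example, suppose $K$ is exactly optimal for the uniform prior and $\mathit{len}$. Letting $Q$ increase to $[0,1]$ gives $\eta_{[0,1]}(K)=0$ by continuity. So $K$ and $L$ are post-processings of each other.

**Theorem 6 (the price of optimality).** Fix an observer who is regular for some interval. There is $\alpha_0>0$ such that the following hold for $0<\alpha\le\alpha_0$ and $0\le\delta\le1$.

(a) Suppose the prior on $[0,1]$ is learnt to accuracy $\alpha$ from $n$ reports, made by possibly adaptive $\varepsilon$-DP mechanisms, each with regret at most $\delta$ for that observer. Then
$$n\gtrsim\frac1{\alpha^4(\alpha+\sqrt\delta)} .$$

(b) That many reports suffice, up to a constant, with one $\varepsilon$-DP mechanism $K$ (depending on $\alpha,\delta$) that has $\mathsf{Loss}(K)\le(1+\delta)\mathsf{Loss}(L)$ for *every* observer.

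A regular observer has $\mathsf{Loss}(L)\le1$, so the mechanism in (b) meets the condition in (a).

**Theorem 7 (every dimension).** Fix $d\ge1$. Consider $\varepsilon$-DP mechanisms on $\mathbb R^d$ that have a remapping with expected error at most $d/\varepsilon+\delta$ at every input. Let $n_d(\alpha,\delta)$ be the least $n$ such that one of them, used by all $n$ people, lets the prior be learnt to accuracy $\alpha$ on each unit lattice cube. (The estimator is told the cube.) Uniformly for small $\alpha$ and $0\le\delta\le1$,
$$n_d(\alpha,\delta)\asymp\frac1{\alpha^{2d+2}\big(\alpha^d+\delta^{d/(d+1)}\big)} .$$

## III. An outline of the proofs

(a) (§IV) The Laplace and Geometric mechanisms equal their own envelopes. A comparison made at the two end points therefore extends to all the inputs between them.

(b) (§V) A regular observer's regret dominates $\int_QD$. The function $D$ cannot have a narrow spike, and that gives the exponent $2/3$.

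(c) (§VI) Near-optimality makes most columns climb towards a single centre at almost the greatest slope that privacy allows. Such columns reveal little about fine detail in the prior, except near their centres.

(d) (§VII) Conversely, flattening the Laplace density near its centre costs little utility. It frees the whole privacy budget there for describing that detail.

(e) (§VIII) The bounds from (c) and (d) match.

## IV. Envelopes; the Laplace and Geometric mechanisms

We use Blackwell's theorem for two-input channels [4]:

> Let $(P_0,P_1)$ and $(P_0',P_1')$ be pairs of probability measures on standard Borel spaces. If $\int\min(s\,dP_0,t\,dP_1)\le\int\min(s\,dP'_0,t\,dP'_1)$ for all $s,t>0$, then some kernel $R$ has $P_iR=P_i'$ for $i=0,1$.

For $\varepsilon$-DP mechanisms with inputs $a,b$, the only weights that need checking are those proportional to $(e^{\varepsilon(x-a)},e^{\varepsilon(b-x)})$ for some $x\in[a,b]$. For all other weights, privacy makes the integral equal to its largest possible value, $\min(s,t)$.

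**Lemma 8.** Let $K,M$ be $\varepsilon$-DP on $\mathcal X$, where $\{a,b\}\subseteq\mathcal X\subseteq[a,b]$, and suppose $M=\bar M$ on $\mathcal X$. Put $\rho=\max_{[a,b]}z_K/z_M$. Then some kernel $R$ has $K(x)R\le\rho M(x)$ on $\mathcal X$. Hence $\mathsf{Loss}(K)\le\rho\,\mathsf{Loss}(M)$ for all observers, and $\rho$ is attained by $\mathit{len}$ with a prior on $\{a,b\}$.

*Proof.* Taking $x=a$ shows $\rho\ge1$. On inputs $i\in\{a,b\}$, let $K'$ run $K$ with probability $1/\rho$, and otherwise announce $i$ by a new symbol. This divides all of Blackwell's integrals by $\rho$. So some kernel takes $K'(i)$ to $M(i)$ for both $i$. Its restriction $R$ to the outputs of $K$ satisfies $K(i)R\le\rho M(i)$. Since $KR$ is $\varepsilon$-DP,
$$K(x)R\le\overline{KR}(x)\le\rho\bar M(x)=\rho M(x).$$
An observer can apply $R$ before any remapping of $M$, which gives the inequality between losses.

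Now take $\mathit{len}$ and prior weights proportional to $(e^{\varepsilon(x-a)},e^{\varepsilon(b-x)})$. Then
$$\mathsf{Loss}(K)=\frac{(b-a)\,z_K(x)}{e^{\varepsilon(x-a)}+e^{\varepsilon(b-x)}},\tag{1}$$
and likewise for $M$. A maximising $x$ gives the ratio $\rho$. ∎

For $x\in[a,b]$ and any real $y$, checking the cases $y\ge x$ and $y\le x$ gives
$$\min\big(e^{\varepsilon(x-a)-\varepsilon|a-y|},\ e^{\varepsilon(b-x)-\varepsilon|b-y|}\big)=e^{-\varepsilon|x-y|}.\tag{2}$$

*Proof of Thm. 2.* By (2), $\bar L=L$ and $z_L=1$. So Lem. 8 supplies $R$ and the claims about losses.

Since $z_L\le z_K$, Blackwell's theorem also supplies $R'$ with $L(i)R'=K(i)$ for $i=a,b$. Thus $LR'$ and $K$ have the same envelope. The positive part of $L(x)R'-K(x)$ is therefore at most $\bar K(x)-K(x)$, whose mass is $D(x)\le\eta$. ∎

*Proof of Thm. 3.* Take $[a,b]=[0,1]$. By (2), $G_N$ equals its envelope on $\mathcal U_N$. If $x$ lies $s\in[0,1/N]$ beyond a grid point, summing two geometric series gives
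$$z_{G_N}(x)=\frac{\cosh\big(\varepsilon(s-\frac1{2N})\big)}{\cosh(\varepsilon/2N)} .$$
Lem. 8, with $K=L$ and $M=G_N$, now gives $\rho=\cosh(\varepsilon/2N)$.

For a $\kappa$-Lipschitz loss, subtracting $\inf_w\ell(w,x)$ leaves the additive gap unchanged. After that subtraction, guessing as though $x=1/2$ shows $\mathsf{Loss}(G_N)\le\kappa$. So the gap is at most $\kappa(\rho-1)\asymp\kappa/N^2$. By (1), the loss $\kappa\cdot\mathit{len}$ attains this order. ∎

## V. From one observer to all observers

### A. Regret controls the average defect

For a column $p$, put $\sigma^-=\varepsilon p-p'$ and $\sigma^+=\varepsilon p+p'$. Both are non-negative. Let $\bar p$ be the corresponding column of the envelope on $Q=[a,b]$. Differentiating $p(s)e^{\pm\varepsilon s}$ gives
$$\bar p(x)-p(x)=\min\Big(\int_a^xe^{\varepsilon(x-s)}\sigma^-(s)\,ds,\ \int_x^be^{\varepsilon(s-x)}\sigma^+(s)\,ds\Big).\tag{3}$$
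The integral of (3) over the outputs is $D(x)$.

**Lemma 9.** If the observer is regular for $Q$, then every $\varepsilon$-DP mechanism $K$ on $[0,1]$ has $\mathsf{Reg}(K)\gtrsim\int_QD$.

*Proof.* **Step 1: threshold decisions.** Write $\ell=\mathit{len}^r$ with $r\in\{1,2\}$. For $w\in[0,1]$ define the signed measure
$$dg_w(x)=r\,\mathrm{sgn}(x-w)\,|x-w|^{r-1}\,d\pi(x).$$
The function $w\mapsto\int|w-x|^rp\,d\pi$ is convex, with derivative $-\int p\,dg_w$. Its minimum is therefore $\int x^rp\,d\pi-\int_0^1(\int p\,dg_w)_+\,dw$. Integrating over outputs gives
$$\mathsf{Reg}(K)=\int_0^1\big(U_L(w)-U_K(w)\big)\,dw,\qquad U_K(w)=\int\Big(\int p_y\,dg_w\Big)_+d\mu .\tag{4}$$

**Step 2: an exact formula.** Let $e_t(x)=e^{-\varepsilon|x-t|}$ and $\Psi(w,t)=\int e_t\,dg_w$. The function $\Psi$ is continuous on $[0,1]^2$. By regularity it is Lipschitz in $w$, uniformly in $t$.

Suppose first that $\Psi(w,\cdot)$ is everywhere positive. For any column, $p/e_0$ is non-decreasing, and $g_w$ changes from negative to positive at $w$. Hence
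$$\int p\,dg_w\ge(p/e_0)(w)\,\Psi(w,0)>0.$$
So $U_K(w)=\int dg_w$ for every mechanism. If $\Psi(w,\cdot)$ is everywhere negative, the same argument with the non-increasing $p/e_1$ gives $U_K(w)=0$. In both cases the integrand of (4) vanishes.

Otherwise $\Psi(w,t)=0$ for some $t$. Put
$$\Gamma(s)=\int_{(s,1]}e_t\,dg_w=-\int_{[0,s]}e_t\,dg_w .$$
The first expression is non-negative for $s\ge w$, and the second for $s<w$. Fubini's theorem gives $\int p\,dg_w=\int_0^1(p/e_t)'\,\Gamma$. That is,
$$\int p\,dg_w=B-A,\qquad A=\int_0^t\frac{\Gamma\sigma^-}{e_t},\qquad B=\int_t^1\frac{\Gamma\sigma^+}{e_t}.\tag{5}$$
Now $(B-A)_+=B-\min(A,B)$. The integral of $B$ over outputs is $\varepsilon\int_t^1\Gamma/e_t$, whatever the mechanism. Each Laplace column has $A=0$ or $B=0$. Therefore
$$U_L(w)-U_K(w)=\int\min(A_y,B_y)\,d\mu\ \ge0 .\tag{6}$$

**Step 3: $\Gamma\gtrsim1$ on $(a,b)$.** Let $\beta=e^{-\varepsilon}\min(\pi[0,a],\pi[b,1])$, and take $s\in(a,b)$. Suppose $s<w$; the other case is symmetric.

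The second expression for $\Gamma$ gives $\Gamma(s)\ge r\beta(w-a)^{r-1}$. That suffices unless $r=2$ and $w-a<\beta(b-a)/4$. In that case the first expression gives
$$\Gamma(s)\ge2\beta(b-w)-2(w-a)\ge\beta(b-a).$$
Combining this bound with (3) and (6), we obtain
$$U_L(w)-U_K(w)\gtrsim D(t)\qquad\text{whenever }t\in Q\text{ and }\Psi(w,t)=0.\tag{7}$$

**Step 4: changing variables.** Suppose $\Psi(w,t)=0$ and $t,t'\in Q$. Apply (5) to $p=e_{t'}$. One of $A,B$ is zero, and by Step 3 the other is $\gtrsim|t-t'|$. Hence $|\Psi(w,t')|\gtrsim|t-t'|$.

So each $w$ has at most one root $\tau(w)$ in $Q$. On the compact set $V$ where that root exists,
$$|\tau(w)-\tau(w')|\lesssim|\Psi(w,\tau(w'))|\lesssim|w-w'| .$$
Also $\tau$ maps $V$ onto $Q$, because $\Psi(0,t)\ge0\ge\Psi(1,t)$. A Lipschitz map enlarges Lebesgue measure by at most a constant factor, so $\int_VD(\tau(w))\,dw\gtrsim\int_QD$. The integrand of (4) is never negative, and (7) completes the proof. ∎

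### B. The exponent is two thirds

*Proof of Thm. 5(a).* Each $\bar p_y$ is the minimum of two functions whose second derivatives on $Q$ are at most $\varepsilon^2e^\varepsilon(p_y(a)+p_y(b))$. So $D(x)-Cx^2/2$ is concave, where $C=2\varepsilon^2e^\varepsilon$.

Let $D$ attain its maximum $\eta\le e^\varepsilon$ at $x_*$. We may assume that $\eta>0$, and by symmetry that $x_*$ is in the left half of $Q$. Choose $u\asymp\sqrt\eta$ with $u\le(b-a)/2$ and $Cu^2\le2\eta$. Since $D(x_*+u)\ge0$, concavity gives
$$D(x_*+s)\ge(1-s/u)\,\eta-\tfrac C2s(u-s)\ge\eta/4\qquad(0\le s\le u/2).$$
Thus $\int_QD\gtrsim\eta^{3/2}$, and Lem. 9 applies. ∎

*Proof of Thm. 5(b).* Divide $Q$ into $T$ equal cells $I_j$. Let $K_j$ be $L$ with all outputs in $I_j$ merged into one. Let $K_*$ do this to each cell separately.

Unmerged columns have no defect, by (2). The merged column $\frac\varepsilon2\int_{I_j}e^{-\varepsilon|x-y|}dy$ has envelope
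$$\tfrac\varepsilon2\min\Big(\int_{I_j}e^{\varepsilon(x-y)}dy,\ \int_{I_j}e^{\varepsilon(y-x)}dy\Big),$$
whether taken on $Q$ or on $[0,1]$. The envelope exceeds the column by $\cosh(\varepsilon\,\mathrm{dist}(x,I_j^c))-1$. Hence
$$\eta_Q(K_j)=\eta_{[0,1]}(K_*)=\cosh\frac{\varepsilon(b-a)}{2T}-1\asymp T^{-2}.$$

Post-processing cannot reduce loss, so $\mathsf{Reg}(K_j)\ge0$. Remappings can be optimised separately on disjoint sets of outputs, so $\sum_j\mathsf{Reg}(K_j)=\mathsf{Reg}(K_*)$. By Thm. 2 this sum is $\lesssim T^{-2}$. Some $j$ therefore has $\mathsf{Reg}(K_j)\lesssim T^{-3}$. ∎

## VI. Slack, and information about the prior

In this section $Q\subset\mathbb R^d$ is a cube of fixed side at most 1, and $K$ is $\varepsilon$-DP on $Q$. We take $\mu=K(x_0)$ with $x_0\in Q$, so that all columns satisfy $p_y\asymp1$ on $Q$.

**Definition 10** (slack). Given a measurable choice of *centres* $c(y)\in\mathbb R^d$, the *slack* of $K$ on $Q$ is
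$$\mathcal S=\iint_Q\Big(\varepsilon|c(y)-x|\,p_y(x)-(c(y)-x)\cdot\nabla p_y(x)\Big)\,dx\,d\mu .$$
The integrand is non-negative, and $\mathcal S$ does not depend on the choice of $\mu$.

### A. Testing columns against small bumps

Divide $Q$ into cubic cells $Q_j$ of side $h$. Put $k=d+1$, and cut each cell into $k+1$ equal slabs perpendicular to the first axis. Let $\psi_j$ equal $(-1)^i\binom ki2^{-k-1}$ on slab $i=0,\dots,k$ of $Q_j$, and zero outside $Q_j$.

Then $|\psi_j|\le\frac12$ and $\int\psi_j=0$. Integration against $\psi_j$ takes a $k$-th finite difference in the first coordinate, so
$$\Big|\int\psi_jf\Big|\lesssim h^{d+k}\sup_{Q_j}|\partial_1^kf| .\tag{8}$$

**Lemma 11.** For any choice of centres,
$$\sum_j\int\Big(\int\psi_jp_y\Big)^2d\mu\ \lesssim\ h^{d+2}\big(h^d+\mathcal S^{d/(d+1)}\big).$$

*Proof.* Fix a column $p$ with centre $c$. Put $v=(c-x)/|c-x|$ and $F=\nabla p-\varepsilon pv$. Since $|\nabla p|\le\varepsilon p$, we have
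$$|F|\lesssim1,\qquad |F|^2\le2\varepsilon p\,(\varepsilon p-v\cdot\nabla p).$$
Use the first bound within distance $u$ of $c$, and the second elsewhere. This gives $\iint_Q|F|^2\lesssim u^d+\mathcal S/u$ for every $u>0$. Optimising over $u$,
$$\iint_Q|F|^2\,dx\,d\mu\lesssim\mathcal S^{d/(d+1)}.\tag{9}$$

There are $O(1)$ cells within distance $h$ of $c$. For each of them $|\int\psi_jp|\lesssim h^{d+1}$, because $p$ is Lipschitz and $\int\psi_j=0$.

Consider a cell at distance $u_j\ge h$ from $c$. Let $e_c(x)=e^{-\varepsilon|x-c|}$, so that $\partial_1(p/e_c)=F_1/e_c$. Let $x^\circ$ be the projection of $x$ along the first axis onto the cell's left face. For almost every $x$ in the cell,
$$p(x)=\frac{p(x^\circ)}{e_c(x^\circ)}\,e_c(x)+e_c(x)\int_{x^\circ}^x\frac{F_1}{e_c} .$$
The function $e_c$ varies by a bounded factor on the cell, and $|\partial_1^ke_c|\lesssim(1+u_j^{-d})\,e_c$ there. Apply (8) to the first term and Cauchy–Schwarz to the second:
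$$\Big|\int\psi_jp\Big|\lesssim h^{2d+1}(1+u_j^{-d})+h^{1+d/2}\|F\|_{L^2(Q_j)} .$$

There are $O(h^{-d})$ such cells, and $\sum_ju_j^{-2d}\lesssim h^{-2d}$. Squaring and summing over all cells gives
$$\sum_j\Big(\int\psi_jp\Big)^2\lesssim h^{2d+2}+h^{d+2}\int_Q|F|^2 .$$
Now integrate over outputs and use (9). ∎

### B. The lower bound on the number of reports

We use Assouad's method, summing divergences over coordinates in the manner of Duchi et al. [5].

**Lemma 12.** Suppose each of $n$ possibly adaptive $\varepsilon$-DP mechanisms has slack at most $\mathcal S_0$ on $Q$, for some choice of centres. If $\alpha$ is small enough and every prior on $Q$ is learnt to accuracy $\alpha$, then
$$n\gtrsim\frac1{\alpha^{2d+2}\big(\alpha^d+\mathcal S_0^{d/(d+1)}\big)}.$$

*Proof.* Let $J\asymp h^{-d}$ be the number of cells. For $\theta\in\{\pm1\}^J$, let $P_\theta$ have density $(1+\sum_j\theta_j\psi_j)/|Q|$ on $Q$.

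Let $f_j(x)$ be the distance from $x$ to the complement of slab 0 of $Q_j$. The function $\frac12\sum_j(\theta_j-\theta'_j)f_j$ is 1-Lipschitz. Testing against it shows
$$\mathbb W(P_\theta,P_{\theta'})\gtrsim h^{d+1}\,\#\{j:\theta_j\ne\theta'_j\}.\tag{10}$$

Let $\theta^j$ be $\theta$ with coordinate $j$ reversed, and let $\mathbb P_\theta$ be the law of all the reports. Given the earlier reports, the next one has $\mu$-density $\int p_y\,dP_\theta\asymp1$. Its Kullback–Leibler divergence between $\theta$ and $\theta^j$ is at most the $\chi^2$ divergence, which is $\lesssim\int(\int\psi_jp_y)^2d\mu$.

Lem. 11 bounds the sum of these quantities over $j$, for every history. The chain rule therefore gives
$$\frac1J\sum_j\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^j})\lesssim n\,h^{2d+2}\big(h^d+\mathcal S_0^{d/(d+1)}\big).\tag{11}$$

Suppose the right side is below a sufficiently small constant. By Pinsker's and Jensen's inequalities, the average of $\|\mathbb P_\theta-\mathbb P_{\theta^j}\|_{TV}$ over $j$ is then at most $\frac12$. So for uniform $\theta$, any guess of $\theta$ has at least $J/4$ wrong coordinates in expectation.

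Round $\hat P$ to the nearest $P_{\hat\theta}$, which at most doubles its error. By (10), $\mathbb E\,\mathbb W(\hat P,P_\theta)\ge c_1h$ for a constant $c_1>0$. For small $\alpha$ we can choose the cells so that $h\asymp\alpha$ and $c_1h>\alpha$, which contradicts the accuracy. For that $h$, the right side of (11) must therefore be $\gtrsim1$. ∎

## VII. The flat-topped Laplace mechanism

### A. One scale

Take a mesh $H\le1$ and a radius $r$ with $2\sqrt d\,H\le r\le2\sqrt d$. For $j\in H\mathbb Z^d$, define the tent function
$$\Lambda_{H,j}(x)=\prod_{i=1}^d\big(1-|x_i-j_i|/H\big)_+ .$$
These tents sum to 1. Put $\gamma=\min(1,\varepsilon)H/(4\sqrt d)$. On input $x$, the mechanism $K_{H,r}$ outputs:

1. a point $Y=x+Z$, where $Z$ has density $f_r(z)=C_re^{-\varepsilon\max(|z|,r)}$;
2. independent fair signs $\xi_j$, one for each $j\in H\mathbb Z^d$ with $|j-Y|\le r/2$;
3. a bit $B\in\{\pm1\}$ with mean $\varphi(x)=\gamma\sum_j\xi_j\Lambda_{H,j}(x)$, summed over those $j$.

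*Privacy.* Each column is proportional to $f_r(Y-x)(1+B\varphi(x))$, which is continuous in $x$. Outside the ball $|x-Y|<r$ we have $\varphi=0$, so only the first factor varies. Inside the ball only the second factor varies, and there $|\varphi|\le\frac14$ and $|\nabla\varphi|\le2\gamma\sqrt d/H\le\varepsilon/2$. In both regions the logarithmic gradient has norm at most $\varepsilon$. So $K_{H,r}$ is $\varepsilon$-DP.

*Utility.* Flattening removes $O(r^{d+1})$ from the integral of $e^{-\varepsilon|z|}$, and what remains is $\gtrsim1$. Hence
$$C_r\ge C_0,\qquad f_r\le\big(1+O(r^{d+1})\big)f_0 .\tag{12}$$

### B. Mixing the scales

**Lemma 13.** Let $\alpha^{d+1}\le\delta\le1$. There is an $\varepsilon$-DP mechanism on $\mathbb R^d$ whose output includes a point $Y$ with density at most $1+\min(1,\varepsilon/d)\,\delta$ times that of $L(x)$. On each unit lattice cube, it lets the prior be learnt to accuracy $\alpha$ from $O(\alpha^{-2d-2}\delta^{-d/(d+1)})$ reports.

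*Proof.* Put $\omega=\delta^{1/(d+1)}$. Choose $h=2^{-m}\asymp\alpha$ with $h\le\alpha/(4\sqrt d)$, so that $h\le\omega$. For $l=0,\dots,m$, set
$$H_l=2^{-l},\qquad r_l=2\sqrt d\,\max(\omega,H_l),\qquad \lambda_l=c_0\,(h/H_l)^{3/2}(\omega/r_l)^d ,$$
where $c_0$ is a small constant. With probability $\lambda_l$, announce $l$ and run $K_{H_l,r_l}$. With the remaining probability, run $L$. The choice does not depend on the input, so the mixture is $\varepsilon$-DP.

Since $r_l\lesssim\omega H_l/h$,
$$\sum_l\lambda_lr_l^{d+1}\lesssim c_0\,\omega^{d+1}\sum_l(h/H_l)^{1/2}\lesssim c_0\delta .$$
By (12), a small enough $c_0$ gives the stated bound on the density of $Y$.

Now fix the cube, a level $l$, and a point $j$ of that level's grid in the cube. Consider the statistic that equals $B\xi_j$ if level $l$ was used and $|j-Y|\le r_l/2$, and equals zero otherwise.

Let $q_l\gtrsim r_l^d$ be $C_{r_l}$ times the volume of a ball of radius $r_l/2$. Given $x$ and the level $l$, the event $|j-Y|\le r_l/2$ has probability at most $q_l$. The probability is exactly $q_l$ when $\Lambda_{H_l,j}(x)>0$, because that ball then lies within the flat top.

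So the statistic has mean $\lambda_lq_l\gamma_l\int\Lambda_{H_l,j}\,dP$ and second moment at most $\lambda_lq_l$, where $\gamma_l\asymp H_l$. Averaging and rescaling gives an unbiased estimate $\hat a_{l,j}$ of $\int\Lambda_{H_l,j}\,dP$. Its standard deviation is at most
$$(n\lambda_lq_l\gamma_l^2)^{-1/2}\lesssim H_l^{-1}(H_l/h)^{3/4}(n\omega^d)^{-1/2}.\tag{13}$$

We finish with the usual dyadic bound on $\mathbb W$. Let $f$ be 1-Lipschitz on the cube and zero at a corner. Let $I_lf$ be its multilinear interpolant at level $l$, with $I_{-1}f=0$. Then $|f-I_mf|\le\sqrt d\,h$, and $I_lf-I_{l-1}f$ is a combination of level-$l$ tents with coefficients of size at most $2\sqrt d\,H_l$. Thus
$$\mathbb W(P,P')\le2\sqrt d\,h+2\sqrt d\sum_lH_l\sum_j\Big|\int\Lambda_{H_l,j}\,d(P-P')\Big| .$$

Choose the distribution $\hat P$ to minimise $\sum_lH_l\sum_j|\int\Lambda_{H_l,j}\,d\hat P-\hat a_{l,j}|$. Level $l$ has $O(H_l^{-d})$ grid points, so the triangle inequality and (13) give
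$$\mathbb E\,\mathbb W(\hat P,P)\le\frac\alpha2+O\Big((n\omega^d)^{-1/2}\sum_lH_l^{-d}(H_l/h)^{3/4}\Big).$$
The sum is $O(h^{-d})$, because $d>3/4$. So $n\asymp\alpha^{-2d-2}\omega^{-d}$ reports suffice. ∎

### C. When no flattening is affordable

For smaller $\delta$ we use $L$ itself, with standard kernel deconvolution. The rate for $d=1$ is in [3]. We include the short argument for general $d$.

**Lemma 14.** On a unit cube, $L$ lets the prior be learnt to accuracy $\alpha\le1$ from $O(\alpha^{-3d-2})$ reports.

*Proof.* The Fourier transform of $f_0$ is $(1+|\zeta|^2/\varepsilon^2)^{-(d+1)/2}$. Let $\chi$ be a smooth probability density supported in the unit ball, and let $\chi_h$ be its rescaling to radius $h\le1$. Define $g$ by
$$\widehat g(\zeta)=\widehat\chi(h\zeta)\,(1+|\zeta|^2/\varepsilon^2)^{(d+1)/2}.$$
Then $\nu=\frac1n\sum_ig(\cdot-Y_i)$ has mean $P*\chi_h$. In the Sobolev norm of order $-1$,
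$$\mathbb E\|\nu-P*\chi_h\|_{H^{-1}}^2\lesssim\frac1n\int\frac{|\widehat g(\zeta)|^2}{1+|\zeta|^2}\,d\zeta\lesssim\frac{h^{-3d}}n .$$

Let $\mathcal F$ be the set of 1-Lipschitz functions on $\mathbb R^d$ that vanish at all points at least $\sqrt d$ from the cube. These have bounded $H^1$ norm. Smoothing $P$ by $\chi_h$ changes their integrals by at most $h$. Therefore
$$\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,d(\nu-P)\Big|\lesssim h+h^{-3d/2}n^{-1/2}.$$

Every 1-Lipschitz function on the cube that vanishes at a corner extends to a member of $\mathcal F$. So this seminorm equals $\mathbb W$ for distributions on the cube. Take $\hat P$ to be such a distribution whose distance from $\nu$ is within $h$ of the least possible. Finally take $h$ to be a small multiple of $\alpha$. ∎

## VIII. The price of optimality

*Proof of Thm. 6.* For (a), let the observer be regular for $Q=[a,b]$. Take as centre $c=c(y)\in Q$ the point where the two exponentials defining $\bar p_y$ cross. The minimum in (3) is its first term for $x\le c$, and its second for $x\ge c$. Hence
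$$\int_Q(\bar p-p)\ \ge\ \int_a^c(c-s)\,\sigma^-(s)\,ds+\int_c^b(s-c)\,\sigma^+(s)\,ds .$$
The right side is this column's contribution to the slack. So by Lem. 9, every mechanism used has $\mathcal S\le\int_QD\lesssim\delta$. Lem. 12, with $d=1$, gives (a).

For (b), restrict the inputs to $[0,1]$. Use Lem. 13 if $\delta\ge\alpha^2$, and Lem. 14 otherwise. An observer may ignore everything but $Y$, so the bound on its density gives $\mathsf{Loss}(K)\le(1+\delta)\mathsf{Loss}(L)$. ∎

*Proof of Thm. 7.* The upper bound follows in the same way from Lems. 13 and 14, since $Y$ has expected error at most $d/\varepsilon+\delta$.

For the lower bound, take the given remapping as the centres $c(y)$. Its bias $\mathbf b(x)=\int(c(y)-x)\,p_y(x)\,d\mu$ has norm at most $d/\varepsilon+1$. The integrand of Def. 10 equals
$$\varepsilon|c-x|\,p-d\cdot p-\mathrm{div}\big((c-x)\,p\big).$$
Integrate it over all outputs and over $[0,T]^d$, for an integer $T$. The first two terms contribute at most $\varepsilon\delta T^d$. By the divergence theorem and Fubini's theorem, the last contributes a boundary integral of $\mathbf b$, which is $O(T^{d-1})$.

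Some unit lattice cube therefore has slack at most $\varepsilon\delta+O(1/T)$. Take $T\ge\alpha^{-d-1}$ and apply Lem. 12 on that cube. ∎

## IX. Related work

The closest work is that of Fernandes, McIver and Morgan [1], which builds on Ghosh et al. [2]. It proves that the Laplace mechanism is optimal, and our Thms. 2 and 5 give a quantitative converse. Their Thm. 12 shows that on the grid $L$ is a post-processing of $G_N$. Our Thm. 3 gives the exact worst-case cost of that post-processing.

Brenner and Nissim [6] showed that universally optimal mechanisms rarely exist beyond counting queries. Fernandes et al. [7] study their existence for general metrics, and Zhang [8] studies approximate universality for finitely many states under local privacy. Our question arises where a universal optimum does exist, and concerns the mechanisms close to it.

Koufogiannis et al. [9] prove by linear-programming duality that Laplace noise minimises squared error among input-independent additive mechanisms on $\mathbb R^d$. The integration by parts in §VIII is a dual certificate of the same kind, and we use its remainder term. The reduction to threshold decisions in Lem. 9 comes from the theory of monotone decision problems [10]. Blackwell's theorem has been used in differential privacy before, notably by Kairouz et al. [11].

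It is known that adding Laplace noise can be statistically inefficient. Duchi et al. [5] observed this for density estimation under ordinary local privacy, and Dedecker et al. [3] found the Kantorovich deconvolution rate $n^{-1/5}$ on the line. Those conclusions depend on the noise being additive and having a given Fourier decay. Our lower bound assumes only privacy and nearly optimal utility.

Biswas and Palamidessi [12] emphasise the tension between privacy, individual quality of service and statistical utility, and design a collection method for location data. Thm. 7 with $d=2$ gives a minimax form of that three-way trade-off for geo-indistinguishability [13]. The extra bit in §VII is an instance of randomised response [14].

## X. Conclusion

On an interval, a metric-private mechanism's worst loss relative to the Laplace is determined by its behaviour at the two end points. A single regular observer with regret $\delta$ bounds that relative excess by $O(\delta^{2/3})$, on any interval for which she is regular. The theorem of [1] therefore cannot be strengthened by choosing a different optimal mechanism. Nor can a nearly optimal one learn the prior at the best private rate: that requires regret bounded away from zero.

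Three questions remain. We have not tracked the dependence on $\varepsilon$ and $d$ in Thms. 5–7. For the uniform prior, we have proved the exponent $2/3$ only away from the ends of $[0,1]$. Finally, the lower bound of Thm. 7 selects a cube after the mechanism has been fixed, so unlike Thm. 6 it does not cover adaptive mechanisms.
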